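# Large Fields Shorten Sparse Pliable Index Codes

Claude

*Autonomous unpublished manuscript*

*Abstract*—Every pliable index coding instance with $n$ clients has a binary code of length $O(\log^2 n)$. We ask how long the code must be if each message may appear in at most $w$ transmissions, and find that the answer depends on the field. For every fixed $w\ge2$, the worst-case length of scalar linear codes is $\Theta(n^{1/(2w)})$ over any fixed field, with a leading constant that we determine. It drops to $\Theta(n^{1/(w(w+1))})$ over fields with at least $n^{1/(w+1)}$ elements. For $w=2$ it is $\Theta(n^{1/4}/\sqrt q+n^{1/6})$ for every field size $q$. We also determine, up to a constant factor and for every $q$, the least $w$ that guarantees length $O(\log^2 n)$. The codes are found by a randomized algorithm in expected polynomial time, and the lower bounds hold for nonlinear codes as well.

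## I. INTRODUCTION

In pliable index coding [1], a server broadcasts to $n$ clients, each of whom knows some of the messages and wants any one of the others. The BinGreedy algorithm of Song and Fragouli [2] satisfies all clients with $O(\log^2 n)$ binary transmissions. It runs for $O(\log n)$ rounds and puts each message into at most two transmissions per round. The number of transmissions that contain a message is itself a cost, since all of them must be recomputed when that message changes. The same paper exhibits instances on which a larger field saves transmissions. This leads to our question: if each message may enter only $w$ transmissions, how long must the code be, and what is a larger field worth?

The closest earlier results concern schemes in which every client has a transmission containing exactly one message that she lacks. For $w=1$ these are conflict-free colorings, for which Pach and Tardos [3] found the worst case $\Theta(\sqrt n)$. Their use in pliable index coding is developed in [4]. Bärtschi and Grandoni [5] obtained $O(\log^2 n)$ colors with $O(\log n)$ colors per vertex. For radio networks in which each node transmits at most $w$ times, Gąsieniec et al. [6] and Kantor and Peleg [7] proved lower bounds that give $\Omega(wn^{1/(2w)})$ rounds, and [7] matched this up to a polylogarithmic factor. Sparse matrices in which every small set of columns is independent are studied in [8], [9]. They correspond to instances that contain all small request sets.

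Our main contribution is to show that coding over a large field breaks the $n^{1/(2w)}$ barrier, and to determine by how much. For fixed $w\ge2$ and $q\ge n^{1/(w+1)}$, the worst-case length is $\Theta(n^{1/(w(w+1))})$. Over a fixed field, even nonlinear codes need length $\Omega(n^{1/(2w)})$. Our general bounds have absolute constants and hold for all $q$ and all $2\le w\le\log n$. They imply that the least $w$ guaranteeing length $O(\log^2 n)$ is
$$\Theta\left(\frac{\log n}{\log(q\log n)}+\sqrt{\frac{\log n}{\log\log n}}\right).$$

We obtain two further results. First, for fixed $w\ge2$ and $q=o(n^{1/(4w-2)})$, we find the worst-case length up to a factor $1+o(1)$. The instance used in [2] to show that field size matters turns out to be asymptotically the hardest one. Second, our binary codes are conflict-free multi-colorings. For one-hop radio networks they meet the lower bound of [7] within a constant factor when $2\le w\le\log n/(4\log\log n)$.

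## II. PROBLEM FORMULATION AND REPRESENTATION

The server holds messages $b_1,\dots,b_m\in\mathbf F_q$. A client is described by a nonempty *request set* $R\subseteq[m]$, and she knows all messages outside $R$. A linear code of length $K$ broadcasts $\boldsymbol x=\boldsymbol A\boldsymbol b$, where $\boldsymbol A$ is a $K\times m$ matrix. A client is *satisfied* if she can decode $b_j$ for some $j\in R$. We call $|R|$ her *size*. We write $\log$ for the base-2 logarithm.

### A. Sparse codes

A code is *$w$-sparse* if every column of $\boldsymbol A$ has at most $w$ nonzero entries. Let $L_q(n,w)$ be the least $K$ such that every instance with at most $n$ clients has a $w$-sparse linear code over $\mathbf F_q$ of length at most $K$. We assume $2\le w\le\log n$ throughout, and express our bounds through
$$\Psi(q)=w\left(\frac{n^{1/(2w)}}{q^{(w-1)/w}}+n^{1/(w(w+1))}\right).\tag{1}$$

When constructing codes we may assume $m\le n$. Indeed, we can keep one message from each request set, give all other messages zero columns, and intersect the request sets with the kept messages.

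### B. The decoding criterion

Let $\boldsymbol A_R$ consist of the columns indexed by $R$.

**Lemma 1** ([2]). *A client can decode $b_j$, $j\in R$, if and only if column $j$ is not in the span of the other columns of $\boldsymbol A_R$. Equivalently, the unit vector $\boldsymbol e_j$ is in the row space of $\boldsymbol A_R$.*

In particular, a client is satisfied if she has a *private row*, that is, a row of $\boldsymbol A_R$ with exactly one nonzero entry.

To *overwrite* a set $D$ of messages is to set their columns to zero and then append new rows supported on $D$. A client with $R\cap D=\emptyset$ is unaffected. Any other client is satisfied if the new rows satisfy the request set $R\cap D$. Overwriting with a $w$-sparse matrix preserves $w$-sparsity.

## III. SPARSE CODING ALGORITHM

The algorithm draws a random sparse matrix and then repairs it by overwriting. The geometric levels below follow the treatment of large hyperedges in [3]. Repairing a random assignment with fresh colors is a standard device in hypergraph coloring [10].

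### A. Algorithm description

Put $T=32\lceil\log n\rceil$. A client is *small* if her size is less than $2T$, and *large* otherwise. The parameters are integers $\kappa$ and $\lambda$ with
$$\kappa\ge4T,\qquad 1\le\lambda\le\min\{q-1,\kappa^w\}.\tag{2}$$
Put $k=64\kappa$, and fix a set $\Lambda$ of $\lambda$ nonzero field elements. The basic step builds a *block* of rows for a given instance, in two phases.

*Lead phase:* The block has $w$ *banks* of rows, and every column will have exactly one nonzero entry in each bank. Banks $2,\dots,w$ have $k$ rows each. Bank 1 is divided into levels $\ell=1,\dots,h$, where $h=\lceil\log n\rceil$. With $\pi_\ell=2^{-\ell}/(1-2^{-h})$, level $\ell$ has $\lceil k\pi_\ell\rceil+32T$ rows. The block therefore has $O(w\kappa+\log^2 n)$ rows.

Each message independently picks level $\ell$ with probability $\pi_\ell$, and then a uniform row of that level as its *lead row*. No row is picked with probability greater than $1/k$.

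*Completion phase:* We visit the messages in order. A *draw* for a message consists of a uniform row in each of banks $2,\dots,w$ and $w$ uniform coefficients from $\Lambda$, all independent. Certain pairs of messages are *rivals*, and we try to keep their columns from *clashing*. There are three modes.

- **Mode N.** There are no rivals.
- **Mode P.** Two messages are rivals if they form a request set, and their columns clash if they are parallel. If there are $n_2$ request sets of size two, we order the messages so that each has at most $\sqrt{2n_2}$ earlier rivals. This is possible because a graph with $n_2$ edges has degeneracy at most $\sqrt{2n_2}$. Put $M=(k\lambda)^{w-1}$.
- **Mode S.** All pairs are rivals, and two columns clash if they have the same support. Put $M=k^{w-1}$.

A draw clashes with a given earlier rival with probability at most $1/M$ if their lead rows agree, and never otherwise. A message is *crowded* if more than $M/2$ earlier rivals share its lead row. A crowded message keeps its first draw. Any other message repeats its draw until it clashes with no earlier rival, so each attempt succeeds with probability at least $1/2$.

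---

**Algorithm 1** Sparse Coding with Repair

1. Build a block for the whole instance, in mode N or P.
2. Let $D$ contain one requested message of each unsatisfied client. Overwrite $D$ with a block in mode S, built for the nonempty sets $R\cap D$.
3. Let $D'$ contain one requested message of each client who is still unsatisfied. Overwrite $D'$ with an identity matrix.

---

The output is always a $w$-sparse code that satisfies every client. It remains to bound its length.

### B. Algorithm performance

The lead rows alone take care of the large clients.

**Lemma 2.** *Consider a block for at most $n$ messages and $n$ clients. In mode P assume $\sqrt{2n_2}\le\kappa^w\lambda^{w-1}$, and in mode S assume that there are at most $\kappa^w$ messages. With probability at least $1-4n^{-4}$, no message is crowded and every large client has a private row.*

*Proof.* In modes P and S, a message has at most $\kappa M$ earlier rivals. Given its lead row, the number of them that share this row is binomial with mean at most $M/64$. By the Chernoff bound, the message is crowded with probability at most $(e/32)^{M/2}\le2^{-M}\le n^{-5}$.

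Now consider a client of size $s$, where $2T\le s\le n$. Since $s\pi_1\ge T$ and $s\pi_h\le2$, some level $\ell$ has $T\le s\pi_\ell<2T$. The number $X$ of her requested messages at this level lies in $[T/2,4T]$, except with probability $2e^{-T/8}$.

Condition on such an $X$. If she has no private row at this level, at least $X/2$ of these messages pick a row that an earlier one of them picked. Each does so with conditional probability at most $4T/(32T)=1/8$. This event therefore has probability at most $2^X8^{-X/2}\le2^{-T/4}$. In total she lacks a private row with probability at most $3e^{-T/8}\le3n^{-5}$. A union bound over messages and clients finishes the proof. □

We state the estimate for small clients in a form that can be reused. Consider a distribution on $s$ columns, each with exactly $w$ nonzero entries. Call it *$k$-spread* if the following two conditions hold.

- For every $v$, the supports cover exactly $v$ rows with probability at most $2^{sw}\big(v/(wk)\big)^{sw-v}$.
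- Given the supports, the nonzero entries are independent and uniform on $\Lambda$.

**Lemma 3.** *Let $\gamma\ge1$ and $k=32\gamma\kappa$ be real numbers, with $2\le s\le\kappa/2$ and $1\le\lambda\le\kappa^w$. Suppose that the distribution of the $s$ columns requested by a client is pointwise at most $\gamma^s$ times a $k$-spread distribution.*

*(a) She is unsatisfied with probability at most $\kappa^{-w}\lambda^{-(w-1)}$.*

*(b) If $s\ge3$ and $\lambda\le\kappa$, she is unsatisfied with probability at most $\lambda^2(\kappa\lambda)^{-3w/2}$.*

*(c) If $s\ge4$, the probability that she is unsatisfied and the $s$ supports are not all equal is at most*
$$p=\max\{\kappa^{-(3w-1)}\lambda^{-(w-2)},\ \kappa^{-2w}\lambda^{-(2w-3)}\}.$$

*In every mode, each small client of size at least two in a block meets these hypotheses with $\gamma=2$.*

The proof is in Appendix A. It weighs the cost of making the supports overlap against the cost of making the coefficients cancel. From the definition of $p$ and $\lambda\le\kappa^w$ we get
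$$p\le\kappa^{1-2w}\lambda^{-(w-1)},\qquad\text{and}\qquad p=\lambda^3(\kappa\lambda)^{-2w}\ \text{ if }\lambda\le\kappa.\tag{3}$$

**Lemma 4.** *Suppose that a $w$-sparse matrix satisfies all but at most $\kappa^w$ clients. With probability at least $3/4-4n^{-4}$, Steps 2 and 3 add only $O(w\kappa+\log^2 n+np)$ rows.*

*Proof.* We have $|D|\le\kappa^w$, so Lemma 2 applies to the block in Step 2. When its conclusion holds, the columns in $D$ have distinct supports, and every client with $|R\cap D|\ge2T$ is satisfied.

A client with $|R\cap D|=1$ is satisfied trivially. If $|R\cap D|$ is 2 or 3, there is a bank in which her columns do not all use the same row. One of the rows they use there is used exactly once, so she is satisfied too.

By Lemma 3(c) and Markov's inequality, with probability at least $3/4$ at most $4np$ of the other clients meeting $D$ are unsatisfied while having distinct supports. Step 3 then adds at most $4np$ rows. □

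**Theorem 1.** *There is an absolute constant $C$ such that, for all $2\le w\le\log n$ and all prime powers $q$,*
$$L_q(n,w)\le C\big(\Psi(\sqrt q)+\log^2 n\big).\tag{4}$$
*Moreover,*
$$L_q(n,w)\le C\big(\Psi(q)+\log^2 n\big)\tag{5}$$
*if $q\ge n^{1/(w+1)}$, or $q\le n^{1/(4w-2)}$, or $w=2$. Such codes can be found using an expected polynomial number of steps and field operations.*

*Proof.* First run Algorithm 1 in mode N, with
$$\kappa=\left\lceil256\left(n^{1/(2w)}q^{-(w-1)/(2w)}+n^{1/(w(w+1))}+\log n\right)\right\rceil,\qquad\lambda=\min\{q-1,\kappa^w\}.$$
Then (2) holds, and $4n\le\kappa^{2w}\lambda^{w-1}$. The latter follows from the first term in $\kappa$ when $\lambda=q-1\ge q/2$, and from the second term when $\lambda=\kappa^w$.

By Lemma 3(a), the expected number of small clients left unsatisfied by Step 1 is at most $\kappa^w/4$. By Lemma 2 and Markov's inequality, the hypothesis of Lemma 4 holds with probability at least $3/4-4n^{-4}$. By (3), $np\le\kappa$. The length is thus $O(w\kappa+\log^2 n)$ with probability greater than $1/2$, which proves (4).

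If $q\ge n^{1/(w+1)}$, then the first term of $\Psi(\sqrt q)$ is at most the second. So (5) follows in this case.

Next run Algorithm 1 in mode P, with
$$\kappa=\left\lceil256\left(n^{1/(2w)}q^{-(w-1)/w}+n^{1/(4w-2)}+\log n\right)\right\rceil,\qquad\lambda=\min\{q-1,\kappa\}.$$
In the same way we get $4n\le\kappa^{2w}\lambda^{2w-2}$, so Lemma 2 applies. When no message is crowded, every client of size two has nonparallel columns and is satisfied. By Lemma 3(b), the expected number of unsatisfied small clients of size at least three is at most
$$n\lambda^2(\kappa\lambda)^{-3w/2}\le(\kappa\lambda)^{w/2}/4\le\kappa^w/4.$$
By (3), $np\le\lambda\le\kappa$. Again the length is $O(w\kappa+\log^2 n)$ with probability greater than $1/2$.

If $q\le n^{1/(4w-2)}$, the first term in $\kappa$ is at least the second. If $w=2$, then $4w-2=w(w+1)$. Either way we obtain (5).

Each draw is repeated at most twice on average, and Lemma 1 can be checked by Gaussian elimination. We rerun the algorithm until its output is short enough. □

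### C. Optimality

Our lower bounds allow any encoder $f:\mathbf F_q^m\to\mathbf F_q^K$ in which each message affects at most $w$ coordinates. They also allow the index that a client decodes to depend on what she receives.

Let $I(m,r)$ be the instance whose request sets are all nonempty subsets of $[m]$ of size at most $r$. The instance $I(m,2)$ is the field-size example of [2], and $I(m,m)$ is the complete instance of [11].

**Theorem 2.** *There is an absolute constant $c>0$ such that $L_q(n,w)\ge c\,\Psi(q)$ for all $2\le w\le\log n$ and all prime powers $q$. The same bound holds for nonlinear $w$-sparse codes.*

*Proof.* In a code for $I(m,r)$, two distinct message vectors that differ in at most $r$ positions have distinct codewords. Otherwise, take the client whose request set is exactly the set of these positions. She sees the same data in both cases, and any answer she gives is wrong in one of them.

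Let length $K$ suffice for every instance with at most $n$ clients. The instance $I(w,w)$ has $2^w-1\le n$ clients, so $K\ge w$.

Next take $I(m,2)$, where $m$ is the largest integer with $m(m+1)/2\le n$. Then $m\ge\sqrt n/2$. The $1+m(q-1)$ message vectors with at most one nonzero entry have distinct codewords, all within Hamming distance $w$ of $f(0)$. Hence
$$m\le\sum_{i=1}^w\binom Ki(q-1)^{i-1}\le q^{w-1}\left(\frac{eK}{w}\right)^w.\tag{6}$$
This gives the first term of (1).

For the second term put $r=w+1$. If $n^{1/r}<e$, the bound $K\ge w$ is enough. Otherwise let $m=\lfloor rn^{1/r}/e\rfloor\ge r$, so that $I(m,r)$ has at most $(em/r)^r\le n$ clients. Assign to each message a set of $w$ coordinates containing all those that it affects.

No $w+1$ messages can be assigned the same set. If they were, varying them while keeping the others zero would give $q^{w+1}$ message vectors and at most $q^w$ codewords. Therefore
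$$\frac{r\,n^{1/r}}{2e}\le m\le w\binom Kw\le w\left(\frac{eK}{w}\right)^w,$$
which gives the second term. □

For fixed $w\ge2$, Theorems 1 and 2 yield
$$L_q(n,w)=\begin{cases}\Theta\big(n^{1/(2w)}q^{-(w-1)/w}\big)&\text{if }q\le n^{1/(4w-2)},\\[2pt]\Theta\big(n^{1/(w(w+1))}\big)&\text{if }q\ge n^{1/(w+1)}.\end{cases}$$
They also yield $L_q(n,2)=\Theta(n^{1/4}/\sqrt q+n^{1/6})$ for all $q$. For small fields we can identify the constant.

**Theorem 3.** *Fix $w\ge2$, and let $q=q(n)$ be a prime power with $q=o(n^{1/(4w-2)})$. Then, as $n\to\infty$,*
$$L_q(n,w)=(1+o(1))\left(\frac{w!\,\sqrt{2n}}{(q-1)^{w-1}}\right)^{1/w}.$$
*The lower bound is attained by $I(m,2)$ and holds for nonlinear codes as well.*

The proof is in Appendix B. It lets most messages use all weight-$w$ columns on a common set of rows. The banks are kept for a small random set of messages and for the repair.

## IV. DISCUSSION

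The two terms of (1) come from two different obstructions. Over a small field there are few pairwise nonparallel columns of weight $w$, and $n$ clients can force about $\sqrt{2n}$ columns to be nonparallel. Over a large field, any $w$ messages can share the same $w$ transmissions and still be separated. The first obstruction then involves $w+1$ messages, and $n$ clients can constrain all $(w+1)$-subsets of only about $n^{1/(w+1)}$ messages. Theorem 1 shows that, in the stated ranges, no other family of request sets is substantially worse.

*Sparsity needed for short codes:* BinGreedy guarantees length $O(\log^2 n)$ with $w=O(\log n)$. We can now determine how far $w$ can be reduced, for every field.

**Corollary 1.** *Let $n$ be large, let $q$ be any prime power, and put*
$$W=\frac{\log n}{\log(q\log n)}+\sqrt{\frac{\log n}{\log\log n}}.$$
*Then $L_q(n,\lceil2W\rceil)=O(\log^2 n)$. Conversely, for every constant $B$, guaranteeing length at most $\log^B n$ requires $w=\Omega_B(W)$.*

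*Proof.* Let $w=\lceil2W\rceil$, which lies in $[2,\log n]$. Then
$$2w\log\log n+(w-1)\log q\ge\tfrac w2\log(q\log n)\ge\log n,$$
and $w^2\log\log n\ge\log n$. So $\Psi(\sqrt q)\le2w\log n\le2\log^2 n$, and (4) applies.

For the converse we may assume $2\le w\le\log n$, since a 1-sparse code is also 2-sparse and $W=O(\log n)$. Theorem 2 gives $n^{1/(2w)}=O(q\log^B n)$ and $n^{1/(w(w+1))}=O(\log^B n)$. Taking logarithms finishes the proof. □

Thus a large field lowers the number of transmissions per message from $\Theta(\log n/\log\log n)$ to the square root of that quantity.

*Conflict-free multi-coloring:* Regard rows as colors, or as rounds in a radio network whose receivers have the request sets as neighborhoods.

**Corollary 2.** *Let $2\le w\le\log n$. In any hypergraph with $n$ nonempty edges, one can give each vertex at most $w$ colors, out of $O(wn^{1/(2w)}+\log^2 n)$, so that every edge has a color carried by exactly one of its vertices. For fixed $w$, the worst-case number of colors is $(1+o(1))(w!\sqrt{2n})^{1/w}$.*

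*Proof.* Take $q=2$, so that $\lambda=1$, and read "satisfied" as "has a private row" in all the constructions. The coefficient estimate (7) in Appendix A is then trivial, so Lemma 3 uses only the absence of a private row. Two distinct binary columns of weight $w$ have a private row. Lemmas 2 and 4 already produce private rows. So the upper bounds in Theorems 1 and 3 carry over. The lower bound carries over because every such coloring is a $w$-sparse binary code. □

*Intermediate field sizes:* For $w\ge3$ and $n^{1/(4w-2)}<q<n^{1/(w+1)}$, our bounds need not match. Part of this range touches a classical coding problem.

Fix $w\ge4$, and suppose that Theorem 2 were tight at $q=\Theta(n^{1/(2w+2)})$. Apply this to $I(m,4)$ with $m=\Theta(n^{1/4})$. Some set of $w$ rows would then support $\Omega(q^{(w-3)/2})$ columns, any four of which are independent. These columns would define a $q$-ary code of that length with redundancy at most $w$ and distance at least five. We do not know whether such codes exist for large $w$; see [12] for this problem.

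## V. CONCLUSION

When each message may enter only a fixed number $w\ge2$ of transmissions, a large field changes the exponent of the worst-case length of pliable index codes from $1/(2w)$ to $1/(w(w+1))$. The intermediate field sizes for $w\ge3$ remain open, as does a deterministic polynomial-time construction.

## APPENDIX A
## PROOF OF THE LEMMA ABOUT SMALL CLIENTS

Write $v$ for the number of rows covered by the $s$ supports, and put $y=sw-v$ and $z=v/w$.

*Blocks meet the hypotheses.* Compare the distribution in a block with the one in which every message keeps its first draw. Given all lead rows and all earlier columns, the accepted draw is conditioned on an event of probability at least $1/2$. By the chain rule, any specified values of $s$ columns are at most $2^s$ times as likely as in the unconditioned distribution. Also, small clients have $s<2T\le\kappa/2$.

We check that the unconditioned distribution is $k$-spread. Reveal the $sw$ row choices in order, and record which of them repeat an earlier choice. There are at most $2^{sw}$ such patterns. A pattern with $v_i$ new rows in bank $i$ has probability at most $\prod_i(v_i/k)^{s-v_i}$. The function $u\mapsto(s-u)\ln u$ is concave for $u>0$, and the $v_i$ have average $z$. So this product is at most $(z/k)^y$, as required.

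*The coefficients.* We claim that in a $k$-spread distribution, given supports that cover $v$ rows,
$$\Pr[\text{the client is unsatisfied}]\le2^v\lambda^{-(v-s+1)^+},\tag{7}$$
where $u^+=\max\{u,0\}$.

Reveal the $v$ nonzero rows of $\boldsymbol A_R$ one at a time. Call a row *wasted* if it lies in the span of the earlier rows and that span contains no unit vector. Fix the earlier rows, a position $j$ in the support of the current row, and all its other entries. At most one value at position $j$ makes the row wasted, since two such values would put $\boldsymbol e_j$ in the span. So each row is wasted with conditional probability at most $1/\lambda$.

If the client is unsatisfied, the row space contains no unit vector by Lemma 1, and so has dimension at most $s-1$. At least $v-s+1$ rows are then wasted. A union bound over sets of rows proves (7).

*Combining the estimates.* An unsatisfied client has no private row, so $w\le v\le sw/2$. In particular $y\ge sw/2\ge s$. There are at most $2^{sw/2}$ possible values of $v$, and
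$$\gamma^s\cdot2^{sw}\cdot2^v\cdot2^{sw/2}\le\gamma^s4^{sw}\le(16\gamma)^y.$$
Since $k=32\gamma\kappa$, the failure probability is at most the maximum, over $w\le v\le sw/2$, of
$$F(v)=\left(\frac z{2\kappa}\right)^y\lambda^{-(v-s+1)^+}.$$
For part (c), only $v\ge w+1$ needs to be considered.

Write $\lambda=\kappa^\theta$ with $0\le\theta\le w$, and define
$$E(s,v)=sw-v+\theta(v-s+1),\qquad a=w+\theta(w-2).$$
The function $E$ is affine in $v$ and nondecreasing in $s$. Also $a\ge\theta$. Since $s\ge2z$,
$$E(s,v)\ge E(2z,zw)=az+\theta.\tag{8}$$

If $z\le2$, then directly $F(v)\le\kappa^{-E(s,v)}$.

If $z>2$, then $\lambda^{-1}\le(z/2\kappa)^\theta$ and $z/2\kappa\le1/8$. By (8),
$$F(v)\le(z/2\kappa)^{az+\theta}.$$
The logarithm of the right side has derivative in $z$ at most $a(\ln(z/2\kappa)+2)$, which is negative when $z/2\kappa\le1/8$. Comparing with $z=2$ gives
$$F(v)\le\kappa^{-(2a+\theta)}=\kappa^{-E(4,2w)}.$$

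The exponent $2a+\theta$ is at least as large as each exponent claimed below. It therefore remains to bound $E(s,v)$ from below when $v\le2w$.

(a) By (8), $E(s,v)\ge a+\theta=w+\theta(w-1)$.

(b) If $\theta\le1$, then $E$ is nonincreasing in $v$. For $s\ge3$,
$$E(s,v)\ge E(s,sw/2)\ge\tfrac32a+\theta=\tfrac32w(1+\theta)-2\theta.$$

(c) If $s\ge4$ and $w+1\le v\le2w$, then $E(s,v)\ge E(4,v)$. This is at least the smaller of
$$E(4,w+1)=3w-1+\theta(w-2)\qquad\text{and}\qquad E(4,2w)=2w+\theta(2w-3).$$

These exponents give the three stated bounds. □

## APPENDIX B
## PROOF OF THE THEOREM ABOUT THE LEADING CONSTANT

Put $\lambda=q-1$ and define $K_*$ by
$$K_*^w\lambda^{w-1}=w!\sqrt{2n}.$$
The assumption on $q$ gives $\lambda=o(K_*)$, and hence $K_*\ge n^{1/(4w-2)}$ for large $n$.

*Lower bound.* In (6) we have $m=(1-o(1))\sqrt{2n}$. So $\sum_{i=1}^w\binom Ki\ge(1-o(1))K_*^w/w!$, which gives $K\ge(1-o(1))K_*$.

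*Upper bound.* Assume $m\le n$ and fix $0<\varepsilon<1/2$. Put $\rho=\varepsilon^w/2$ and $\kappa=\lceil\varepsilon K_*\rceil$. For large $n$, (2) holds and $\lambda\le\kappa$.

Place each message in a set $U$ independently with probability $\rho$, and let $V$ be the set of other messages. Call a client *huge* if $|R|\ge4T/\rho$. By the Chernoff bound and Markov's inequality, we can fix $U$ so that:

- every huge client has $|R\cap U|\ge2T$;
- at most $4\rho^2n$ request sets of size two lie inside $U$.

Assign to $U$ the huge clients and the clients with $R\subseteq U$, with request sets $R\cap U$. Assign every other client to $V$, with the nonempty request set $R\cap V$. We encode $U$ and $V$ on disjoint sets of rows.

On $U$ we build a block in mode P. Lemma 2 applies because
$$\sqrt{8\rho^2n}=\varepsilon^w\sqrt{2n}\le\kappa^w\lambda^{w-1}.$$

On $V$ we use $K=\lceil(1+\varepsilon)K_*\rceil$ rows, without banks. Define rivals and order the messages as in mode P, so that each message has at most $\sqrt{2n}$ earlier rivals. Each message draws a uniformly random column of weight exactly $w$, repeating until it is parallel to no earlier rival.

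A draw is parallel to a given column of weight $w$ with probability $1/N$, where
$$N=\binom Kw\lambda^{w-1}\ge(1+\varepsilon)\sqrt{2n}$$
for large $n$. So each attempt succeeds with probability at least $1/\gamma$, where $\gamma=(1+\varepsilon)/\varepsilon$. All clients of $V$ of size at most two are satisfied.

The unconditioned distribution on $V$ is $k'$-spread with $k'=(K-w)/w$. To see this, reveal the rows of each column one at a time. In a pattern of repeats that covers $v$ rows, each of the $sw-v$ repeats has conditional probability at most $v/(K-w)$. Thus Lemma 3 applies on $V$ with $\kappa'=k'/(32\gamma)=\Theta(K_*)$. Its remaining conditions hold for large $n$, since the clients of $V$ have size less than $4T/\rho\le\kappa'/2$, and $\lambda\le\kappa'$.

Apply Lemma 3(b) to the small clients of $U$ and to the clients of $V$, in both cases of size at least three. Since $n=\Theta(K_*^{2w}\lambda^{2w-2})$, the expected number of them left unsatisfied is
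$$O_{\varepsilon,w}\big(n\lambda^2(K_*\lambda)^{-3w/2}\big)=O_{\varepsilon,w}\big((K_*\lambda)^{w/2}\big)=o(\kappa^w).$$
So some outcome leaves at most $\kappa^w$ clients unsatisfied, and we can apply Lemma 4. By (3), $np=O_{\varepsilon,w}(\lambda)=o(K_*)$. The total length is
$$K+O(w\kappa+\log^2 n)+o(K_*)=\big(1+O(w\varepsilon)+o(1)\big)K_*,$$
where the constant in $O(w\varepsilon)$ is absolute. Letting $\varepsilon\to0$ completes the proof. □

## REFERENCES

[1] S. Brahma and C. Fragouli, "Pliable index coding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[2] L. Song and C. Fragouli, "A deterministic algorithm for pliable index coding," arXiv:1601.05516, 2016. Extended version: "A polynomial-time algorithm for pliable index coding," arXiv:1610.06845.

[3] J. Pach and G. Tardos, "Conflict-free colourings of graphs and hypergraphs," *Combin. Probab. Comput.*, vol. 18, 2009.

[4] P. Krishnan, R. Mathew, and S. Kalyanasundaram, "Pliable index coding via conflict-free colorings of hypergraphs," arXiv:2102.02182, 2021.

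[5] A. Bärtschi and F. Grandoni, "On conflict-free multi-coloring," in *Proc. WADS*, 2015.

[6] L. Gąsieniec, E. Kantor, D. R. Kowalski, D. Peleg, and C. Su, "Time efficient $k$-shot broadcasting in known topology radio networks," *Distrib. Comput.*, vol. 21, 2008.

[7] E. Kantor and D. Peleg, "Efficient $k$-shot broadcasting in radio networks," *Discrete Appl. Math.*, vol. 202, 2016.

[8] H. Lefmann, P. Pudlák, and P. Savický, "On sparse parity check matrices," *Des. Codes Cryptogr.*, vol. 12, 1997.

[9] A. Naor and J. Verstraëte, "Parity check matrices and product representations of squares," *Combinatorica*, vol. 28, 2008.

[10] N. Alon, "Hypergraphs with high chromatic number," *Graphs Combin.*, vol. 1, 1985.

[11] L. Song and C. Fragouli, "Content-type coding," arXiv:1505.03561, 2015.

[12] S. Yekhanin and I. Dumer, "Long nonbinary codes exceeding the Gilbert–Varshamov bound for any fixed distance," *IEEE Trans. Inf. Theory*, vol. 50, 2004.
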